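# Tight Bounds on the Strength of Single-Row Cuts for Complementarity-Constrained Packing

Claude

*Autonomous unpublished manuscript*

**Abstract** De Farias, Kozyreff, and Zhao solve complementarity-constrained optimization problems with cuts valid for the SOS1 knapsack polytope of one row. We determine how far this approach can go when every such cut is allowed, rows may be aggregated, and cuts may be reused as rows. Our baseline is the LP relaxation of the usual MIP formulation. For packing problems with tightened variable bounds, we show that any number of rounds improves the LP bound by a factor of at most 5/4, although the true gap is unbounded. One lifted cover inequality attains this factor. We also show that, if all right-hand sides and variable bounds are 1 and the coefficients of each row differ by at most $\delta$ within each SOS1, then $k$ rounds gain a factor of at most $1+\delta(k/(k+1))^{k+1}<1+\delta/e$. Lifted cover inequalities attain the $k$-round bound on packing problems whenever $0<\delta\le\min\{1,(k+1)/k^2\}$.

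**Keywords** complementarity · special ordered set · knapsack set · aggregation closure · lifted cover inequality · branch-and-cut

## 1 Introduction

A *special ordered set of type 1* (SOS1) is a set of variables of which no two may be nonzero together. A linear program with such constraints is a *complementarity-constrained optimization problem* (CCOP). De Farias, Kozyreff, and Zhao [5] showed that branch-and-cut (B&C) for CCOP becomes much faster with two families of lifted cover inequalities. Each of these *SOS1 cuts* is derived from one row, the variable bounds, and the SOS1 constraints.

There are several natural ways to strengthen this approach. One can lift covers more generally, as proposed in [5], or use other facets of the same polytope [6]. One can also aggregate rows before deriving a cut, and include earlier cuts in the aggregation. In bounded pure integer programming, the corresponding procedure reaches the convex hull after finitely many rounds.

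We show that CCOP behaves differently. On packing problems with tightened variable bounds, all of these improvements together, continued indefinitely, reduce the linear programming (LP) bound by at most 20% (Theorem 1). This is best possible, and it is attained by a single inequality of [4,5] in three variables. Since the LP bound can exceed the optimal value by any factor, the procedure need not converge to the convex hull, or to any constant-factor approximation of it.

Further rounds do improve the extremal factor when the coefficients within each SOS1 are close to each other. If they differ by at most $\delta$ times the right-hand side, which we assume positive, then $k$ rounds gain a factor of at most
$$1+\delta\gamma_k,\qquad\text{where}\quad \gamma_k=\left(\frac{k}{k+1}\right)^{k+1}$$
(Theorem 2). The constants $1/4,\ 8/27,\ 81/256,\dots$ increase to $1/e$. Each is attained for all sufficiently small $\delta$, using only aggregation and the first family of cuts of [5] (Theorem 3).

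### 1.1 Notation, Cutting Plane Model, and Assumptions

Let $M=\{1,\dots,m\}$ and $N_i=\{1,\dots,n_i\}$ for $i\in M$. The variables are $x_{ij}$, $i\in M$, $j\in N_i$, and $d$ is their number. We scale their finite upper bounds to 1 and write
$$X=\{x\in[0,1]^d:\{x_{i1},\dots,x_{in_i}\}\text{ is SOS1 }\forall i\in M\}.$$
CCOP is $z^*=\max\{cx: Ax\le\beta,\ x\in X\}$. The convex hull of $X$ is the product of simplices
$$D=\Big\{x\ge0:\sum_{j\in N_i}x_{ij}\le1\ \ \forall i\in M\Big\}.$$
Our LP relaxation is $Q^0=\{x\in D:Ax\le\beta\}$. It is the projection of the LP relaxation of the usual mixed-integer programming (MIP) formulation, which has one binary variable for each $x_{ij}$.

The *SOS1 knapsack polytope* of an inequality $ax\le b$ is
$$P(a,b)=\operatorname{conv}\{x\in X:ax\le b\}.$$
One *round* adds all inequalities valid for the SOS1 knapsack polytope of every inequality implied so far:
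$$Q^{k+1}=\bigcap\{P(a,b):ax\le b\text{ is valid for }Q^k\},\qquad Q^\infty=\bigcap_{k\ge0}Q^k. \tag{1}$$
No sign restriction is placed on $a$ in (1). The sets $Q^k$ are compact, convex, and nested, and they contain the feasible set. We write $z^k=\max\{cx:x\in Q^k\}$, including for $k=\infty$.

Any algorithm that repeatedly aggregates its inequalities and adds SOS1 cuts has a relaxation containing $Q^\infty$, whatever lifting and separation routines it uses. The model does not include cuts derived from the integrality of structural or auxiliary variables, or from several rows at once.

We use two assumptions:

**Assumption 1.** $\beta>0$, and the rows are scaled so that $\beta=\mathbf 1$.

**Assumption 2.** All entries of $A$ lie in $[0,1]$.

Assumption 1 holds throughout. Assumption 2 is made only where stated. Together they amount to Assumptions 3 and 4 of [5] for every row. Any *packing* problem, i.e. one with $A\ge0$ and $\beta>0$, satisfies them after each upper bound is tightened to the largest value that the rows allow and the data are rescaled.

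### 1.2 Previous Work

The polytope $P(a,b)$ and its lifted cover inequalities were introduced by de Farias, Johnson, and Nemhauser [4]. The inequalities were generalized and tested in [5], following the single-row approach of Crowder et al. [3]. Del Pia et al. [6] proved that their separation is NP-complete and found further facets. Fischer and Pfetsch [8] developed B&C for overlapping SOS1s.

The problem with one row goes back to Ibaraki et al. [12], and Ibaraki [11] analyzed LP-based approximation algorithms for it. Proposition 3 below is a version of the classical fact that a basic solution of its LP relaxation violates at most one SOS1. The one-round case of our bounds follows easily from this fact. Our contribution concerns repeated rounds.

The closest work is that of Bodur et al. [2], whose *aggregation closure* is the analogue of (1) for integer programs. For preprocessed packing integer programs, they showed that each round gains a factor of at most 2. They also showed that the gains can compound, so that a gap $G$ is closed in $O(\log G)$ rounds. Their round-by-round argument would give $z^0\le(5/4)^kz^k$ here. Theorem 1 replaces $(5/4)^k$ with $5/4$. As in [2] and Goemans [9], we compare relaxations by scaling. Convex hulls of aggregated bilinear constraints were studied by Dey et al. [7]. Disjunctive methods, which may use different aggregations for different terms of a disjunction, do yield the convex hull of CCOP; see Jeroslow [13] and Balas [1].

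Section 2 collects basic polyhedral facts. Section 3 proves the bound for unlimited rounds, and Section 4 treats $k$ rounds. Section 5 gives consequences for B&C, and Section 6 concludes.

## 2 Polyhedral Preliminaries

The feasible set contains $0$ and a positive multiple of each unit vector. So an inequality $ax\le b$ valid for $Q^k$ has $b\ge0$. If $b=0$, then $a\le0$ and $P(a,b)=D=P(0,1)$. We may therefore take $b=1$ in (1), and we write $P(a)=P(a,1)$.

Let $K^\circ=\{a:ax\le1\ \forall x\in K\}$. A closed convex set containing $0$ satisfies $K^{\circ\circ}=K$, and the polar of an intersection of such sets is the closed convex hull of the union of their polars [15]. This gives the following.

**Proposition 1** *$(Q^{k+1})^\circ$ is the closed convex hull of the union of the sets $P(a)^\circ$, $a\in(Q^k)^\circ$.* □

**Proposition 2** *If $\alpha\in P(a)^\circ$, then*
$$\alpha x\le\max\{1,ax\}\qquad\forall x\in X. \tag{2}$$

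*Proof* The point $x/\max\{1,ax\}$ belongs to $P(a)$. □

**Proposition 3** *Let $a\in\mathbb R^d$ and $x\in D$. Then $x$ is a convex combination of points $x'$ with $ax'=ax$, each of the form*
$$x'=(1-t)v+tv',\qquad t\in[0,1],\quad av\le av', \tag{3}$$
*where $v$ and $v'$ are vertices of $D$ that differ in at most one SOS1.*

*Proof* Every vertex of $\{x'\in D:ax'=ax\}$ lies on an edge of $D$. The endpoints of an edge of a product of simplices differ in only one factor. □

Our constructions need just one cut. It is the inequality of [4] recalled as Theorem 1 in [5], for the cover that consists of a largest coefficient of each SOS1.

**Proposition 4** ([4]) *Let $a\ge0$ and $\bar a_i=\max_ja_{ij}$. Suppose that the excess $E=\sum_i\bar a_i-1$ is positive. Then*
$$\sum_{i\in M}\sum_{j\in N_i}\max\{a_{ij},\bar a_i-E\}\,x_{ij}\le1 \tag{4}$$
*is valid for $P(a)$.*

*Proof* Let $x\in X$ and $ax\le1$. If a variable whose coefficient was raised is positive, the left-hand side is at most $\sum_i\bar a_i-E=1$. Otherwise it equals $ax$. □

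**Example 1** Let $n_1=2$ and $n_2=1$, and let the only row be $x_{11}+\frac12x_{21}\le1$. Inequality (4) is
$$x_{11}+\tfrac12x_{12}+\tfrac12x_{21}\le1.$$
Take its left-hand side as the objective. Then $z^1=z^*=1$, while the point $(\frac12,\frac12,1)\in Q^0$ has value $5/4$. □

## 3 Unlimited Rounds

Fix $x^*\in Q^0$. We will construct a convex function $W$ of the coefficient vector $a$ such that $W(a)\ge ax^*-1$ and $W$ does not increase when a row is replaced by one of its cuts. Under Assumption 2, $W$ will be at most $1/4+\varepsilon$ on $(Q^0)^\circ$.

For $i\in M$, let $J_i$ consist of the indices $ij$ with $x^*_{ij}>0$, each with *weight* $x^*_{ij}$. If these weights sum to less than 1, add to $J_i$ a dummy element carrying the remaining weight. Let $J$ be the disjoint union of the $J_i$. In this section we denote elements of $J$ by a single letter $j$, and their weights by $w_j$. For a vector $f$ on $J$ and $S\subseteq J$, we write $f(S)=\sum_{j\in S}f_j$. Thus $w>0$ and $w(J_i)=1$ for all $i$.

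A *transversal* is a set $\sigma\subseteq J$ with exactly one element in each $J_i$. A *decomposition* of $\nu\in\mathbb R^J_+$ assigns a number $p_\sigma\ge0$ to each transversal so that $\sum_{\sigma\ni j}p_\sigma=\nu_j$ for all $j\in J$.

For $h\in[0,1]^J$, let $y_i=\sum_{j\in J_i}w_jh_j$ and $s=\sum_iy_i$. We call $h$ *unbalanced at $i$* if $y_i>s/2$, which can happen for at most one $i$. If there is no such $i$, we call $h$ *balanced*. Define
$$\psi(h)=\frac{s^2}{4}-\sum_{i\in M}\big(\max\{0,y_i-s/2\}\big)^2=
\begin{cases}s^2/4,&h\text{ balanced}\\ y_i(s-y_i),&h\text{ unbalanced at }i.\end{cases}$$
(A product of this kind also occurs, for another purpose, in Nikolov [14].) The first expression shows that $\psi$ is continuously differentiable. Moreover,
$$\max\{0,s-1\}\le\psi(h)\le s^2/4. \tag{5}$$
Indeed, $\psi(h)-(s-1)$ equals $(s/2-1)^2$ in the balanced case. In the unbalanced case it equals $(1-y_i)(1-(s-y_i))$, and $s-y_i<y_i\le1$.

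Finally, for $\nu\in\mathbb R^J$ let
$$\theta(\nu)=\max\{\nu h-\psi(h):h\in[0,1]^J\}. \tag{6}$$

### 3.1 A Decomposition into Transversals

The following proposition is the main step.

**Proposition 5** *Let $\nu\ge0$ satisfy $\nu(J_i)=\rho>0$ for all $i\in M$, and suppose that $\theta(\nu)\ge\rho$. Let $\bar h$ be a convex combination of maximizers in (6). Then $\nu$ has a decomposition $p$ such that $\bar h(\sigma)\ge1$ whenever $p_\sigma>0$.*

*Proof* Call $\phi_j=\nu_j/w_j$ the *density* of $j$. The first-order conditions for a maximizer $h$ say that $h_j=1$ if $\phi_j$ is above a threshold and $h_j=0$ if $\phi_j$ is below it. The threshold is $w_j^{-1}\,\partial\psi/\partial h_j$, which equals
$$\begin{cases}s/2,&h\text{ balanced}\\ s-y_i,&h\text{ unbalanced at }i,\ j\in J_i\\ y_i,&h\text{ unbalanced at }i,\ j\notin J_i.\end{cases} \tag{7}$$

Let $\tau$ be the largest number with $\nu(\{j:\phi_j\ge\tau\})\ge\rho$. It exists and is positive, because $\nu(J)\ge\rho>0$. Put
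$$C=\{j:\phi_j>\tau\},\qquad T=\{j:\phi_j=\tau\},\qquad\mu=\rho-\nu(C).$$
Then $0<\mu\le\nu(T)$.

*Step 1: balanced maximizers.* Let $h$ be a balanced maximizer. It vanishes on the elements of density below $s/2$, and $\nu h\ge\theta(\nu)\ge\rho$. Hence $s/2\le\tau$. If $s/2<\tau$, then $h=1$ on $C\cup T$. If $s/2=\tau$, we call $h$ *critical*. A critical maximizer satisfies
$$h=1\text{ on }C,\qquad h=0\text{ outside }C\cup T,\qquad wh=2\tau. \tag{8}$$
If critical maximizers occur in the combination $\bar h$, let $g$ be their average, weighted as in $\bar h$. Then $g\in[0,1]^J$ also satisfies (8).

*Step 2: seeds.* We construct nonempty subsets of $J$, called *seeds*, each with at most one element in each $J_i$. We give them nonnegative *lengths* of total $\rho$, so that:

- each $j\in C$ forms a singleton seed of length $\nu_j$
- the other seeds are subsets of $T$, and those containing a given $j\in T$ have total length at most $\nu_j$
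- if $g$ is defined, then $g(S)\ge1$ for every seed $S$.

Only the seeds inside $T$, of total length $\mu$, have to be found. If $g$ is not defined, take the singletons $\{j\}$, $j\in T$, with lengths $\nu_j\mu/\nu(T)$.

Suppose that $g$ is defined. Evaluating (6) at a critical maximizer gives
$$\theta(\nu)=\nu(C)+\tau(2\tau-w(C))-\tau^2=\nu(C)+\tau(\tau-w(C)).$$
Since $\theta(\nu)\ge\rho$,
$$0<\mu\le\tau(\tau-w(C)). \tag{9}$$

We claim that $w(T\cap J_i)\le\tau$ for all $i$. If not, let $h'$ be the incidence vector of $C\cup(T\cap J_i)$. Its weight $y$ inside $J_i$ and its weight $r$ outside $J_i$ satisfy $y>\tau>w(C)\ge r$. So $h'$ is unbalanced at $i$, and
$$\nu h'-\psi(h')=\nu(C)+\tau(y+r-w(C))-yr=\theta(\nu)+(y-\tau)(\tau-r)>\theta(\nu),$$
a contradiction.

Let $q_j=w_j/\tau$ for $j\in T$ and $q_j=0$ otherwise. By the claim, $q(J_i)\le1$ for all $i$. By (8) and (9),
$$gq=1+\kappa,\qquad\text{where }\kappa=1-w(C)/\tau\in(0,1].$$
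Apply Proposition 3 to $g$ and $q$ in the product of simplices indexed by $J_1,\dots,J_m$. In each point (3) we have $gv'\ge1+\kappa$ and $gv'-gv\le1$. If $gv<1$, then
$$t\ge t(gv'-gv)=1+\kappa-gv>\kappa.$$
Thus $q$ is a convex combination of incidence vectors of sets $S\subseteq T$, each with at most one element in each $J_i$, in which the sets with $g(S)\ge1$ have total coefficient at least $\kappa$.

Keep only these sets, and multiply their coefficients by $\tau^2$ to obtain lengths. Each $j\in T$ is used for a length of at most $\tau^2q_j=\nu_j$. By (9), the total length is at least $\tau^2\kappa\ge\mu$. Scaling it down to $\mu$ gives the required seeds.

*Step 3: completing the seeds.* All elements of a seed have the same density. Partition $[0,\rho)$ into intervals, one per seed and of the seed's length, arranged from left to right by nonincreasing density.

For $i\in M$, let $U_i$ be the union of the intervals whose seeds do not meet $J_i$. The *unused amount* of $j\in J_i$ is $\nu_j$ minus the total length of the seeds containing $j$. These amounts are nonnegative and sum to the length of $U_i$. Traverse $U_i$ from left to right and assign to it the elements of $J_i$ by *nondecreasing* density, each for a length equal to its unused amount.

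After this is done for all $i$, each point of $[0,\rho)$ carries a transversal that contains its seed. Let $p_\sigma$ be the total length carrying $\sigma$. Then $p$ is a decomposition of $\nu$.

Fix $\sigma$ with $p_\sigma>0$. Since $\sigma$ contains a seed, $g(\sigma)\ge1$ if $g$ is defined. By Step 1, also $h(\sigma)\ge1$ for every balanced maximizer $h$ that is not critical. It remains to prove $h(\sigma)\ge1$ for the unbalanced maximizers.

*Step 4: unbalanced maximizers.* Let $h$ be a maximizer unbalanced at $i$. Put $y=y_i$ and $r=s-y<y$, and define
$$\begin{aligned}L_0&=\{j\in J_i:\phi_j<r\},& Y&=\{j\in J_i:\phi_j=r\},\\ R&=\{j\notin J_i:\phi_j>y\},& Y'&=\{j\notin J_i:\phi_j=y\}.\end{aligned}$$
We claim that one of the sets $L=L_0$ and $L=L_0\cup Y$ satisfies
$$h=1\text{ on }(J_i\setminus L)\cup R\qquad\text{and}\qquad\nu(L)\le\nu(R). \tag{10}$$

Let $f=\sum_{j\in Y}w_j(1-h_j)$ and $f'=\sum_{j\in Y'}w_jh_j$. Note that $f'\le r$ and $w(Y)\le f+y$. By (7),
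$$\nu h=\rho-\nu(L_0)-rf+\nu(R)+yf'.$$
Since $\nu h-yr=\theta(\nu)\ge\rho$, it follows that
$$\nu(R)\ge\nu(L_0)+rf+y(r-f'). \tag{11}$$
If $f=0$, then (7) and (11) give (10) for $L=L_0$.

If $f>0$, then $f'=0$. Otherwise we could raise $h$ on $Y$ and lower it on $Y'$ so that $(y,r)$ becomes $(y+\eta,r-\eta)$, for a small $\eta>0$. This would increase the objective of (6) by
$$r\eta-y\eta-\big((y+\eta)(r-\eta)-yr\big)=\eta^2.$$
So (11) gives $\nu(R)\ge\nu(L_0)+r(f+y)\ge\nu(L_0\cup Y)$, and (10) holds for $L=L_0\cup Y$. This proves the claim.

By (10), it suffices to show that if $\sigma$ meets $L$, then $\sigma$ meets $R$.

Suppose first that $\tau>y$. Then no seed meets $L$. If $\sigma$ meets $L$, its seed therefore lies outside $J_i$. The seed has density at least $\tau>y$, so it is contained in $R$.

Suppose now that $\tau\le y$, so that $R\subseteq C$. If an element of $L$ had density at least $\tau$, then $J_i\setminus L\subseteq C$. This would give $\nu(C)\ge\rho-\nu(L)+\nu(R)\ge\rho$, which is false. So again no seed meets $L$, and Step 3 assigns the elements of $L$ to the initial part of $U_i$ of length $\nu(L)$. The singleton seeds from $R$ occupy the initial part of $U_i$ of length $\nu(R)\ge\nu(L)$. Hence, if $\sigma$ meets $L$, it meets $R$. □

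### 3.2 A Function That Cuts Cannot Increase

Fix $\varepsilon>0$. Define
$$\mathcal N=\{(\nu,\rho):0\le\nu\le w,\ \ \nu(J_i)=\rho\ \forall i\in M,\ \ \theta(\nu)\le\rho+\varepsilon\}$$
and, for $a\in\mathbb R^J$,
$$W(a)=\max\{a\nu-\rho:(\nu,\rho)\in\mathcal N\}.$$
The function $\theta$ is finite and convex. So $\mathcal N$ is compact and convex, and $W$ is convex and continuous. By (5), $\theta(0)=0$ and $\theta(w)\le1$. Thus $\mathcal N$ contains $(0,0)$ and $(w,1)$, and
$$W(a)\ge\max\{0,aw-1\}. \tag{12}$$

**Proposition 6** *Let $a,\alpha\in\mathbb R^J$ satisfy $\alpha(\sigma)\le\max\{1,a(\sigma)\}$ for every transversal $\sigma$. Then $W(\alpha)\le W(a)$.*

*Proof* Let $b>1$, and let $(\nu,\rho)$ maximize $\alpha\nu-b\rho$ over $\mathcal N$. We show that $\alpha\nu-b\rho\le W(a)$. Since $\rho\le1$ throughout $\mathcal N$, this gives $W(\alpha)\le W(a)+b-1$, and the result follows as $b\to1$. If $\rho=0$, the inequality follows from (12). So let $\rho>0$.

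The point $(0,0)$ is feasible and satisfies the only nonaffine constraint of $\mathcal N$ strictly. Hence the Karush–Kuhn–Tucker conditions hold at $(\nu,\rho)$ [15, Theorems 28.2 and 28.3]. Since (6) is a maximum of affine functions that depend continuously on a compact parameter, the subgradients of $\theta$ at $\nu$ are the convex combinations of its maximizers [10, Section D.4.4]. So there are such a combination $\bar h$ and multipliers $\lambda\ge0$, $\xi\in\mathbb R^J_+$, and $\zeta\in\mathbb R^m$ with
$$\alpha_j=\lambda\bar h_j+\xi_j+\zeta_i\quad\text{for all }j\in J_i\text{ with }\nu_j>0,\qquad b=\lambda+\sum_{i\in M}\zeta_i,$$
where $\lambda>0$ only if $\theta(\nu)=\rho+\varepsilon$.

If $\lambda>0$, let $p$ be the decomposition of $\nu$ given by Proposition 5. If $\lambda=0$, take the decomposition $p_\sigma=\rho\prod_{j\in\sigma}(\nu_j/\rho)$. In both cases, $p_\sigma>0$ implies $\nu_j>0$ for all $j\in\sigma$, and so
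$$\alpha(\sigma)=b+\lambda(\bar h(\sigma)-1)+\xi(\sigma)\ge b>1.$$
The hypothesis then gives $\alpha(\sigma)\le a(\sigma)$. Multiplying by $p_\sigma$ and summing yields $\alpha\nu\le a\nu$. Therefore $\alpha\nu-b\rho\le a\nu-\rho\le W(a)$. □

**Theorem 1** *Under Assumptions 1 and 2, $\frac45Q^0\subseteq Q^\infty$. In particular, $z^0\le\frac54z^\infty$ for every objective. Equality holds in Example 1.*

*Proof* We read a coefficient vector $a\in\mathbb R^d$ as a vector on $J$ by restriction, with coefficient 0 on the dummy elements. Then $aw=ax^*$. We read $\nu\in\mathbb R^J$ as a point of $\mathbb R^d$ by dropping the dummy elements and setting the missing coordinates to 0. In this way each transversal becomes a point of $X$. Propositions 2 and 6 then give
$$W(\alpha)\le W(a)\qquad\forall a\in\mathbb R^d,\ \alpha\in P(a)^\circ. \tag{13}$$

Let $(\nu,\rho)\in\mathcal N$, and let $a$ be a row of $A$. By Assumption 2, $a\in[0,1]^J$. Since $aw\le1$, (5) gives $\psi(a)\le1/4$. Thus
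$$a\nu\le\theta(\nu)+\psi(a)\le\rho+\tfrac14+\varepsilon.$$
Together with $\nu(J_i)=\rho$, this shows that $\nu/(\rho+\frac14+\varepsilon)\in Q^0$. Consequently, $W\le\frac14+\varepsilon$ on all of $(Q^0)^\circ$.

The set $\{a:W(a)\le\frac14+\varepsilon\}$ is closed and convex. By (13), Proposition 1, and induction, it contains $(Q^k)^\circ$ for every $k$. By (12), $ax^*\le\frac54+\varepsilon$ for all $a\in(Q^k)^\circ$. Since $\varepsilon>0$ was arbitrary, $\frac45x^*\in(Q^k)^{\circ\circ}=Q^k$. This holds for every $k$ and every $x^*\in Q^0$. □

Neither half of Assumption 2 can be dropped from Theorem 1.

**Example 2** Let $K\ge2$. For the row $Kx_{11}\le1$ and the objective $Kx_{11}+x_{12}$, we have $z^1=1$ and $z^0=2-1/K$. For the row $x_{11}-Kx_{12}+x_{21}\le1$ and the objective $x_{11}+x_{21}$, we have $z^1=1$, while the point $(\frac K{K+1},\frac1{K+1},1)\in Q^0$ has value $2-\frac1{K+1}$. □

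## 4 A Fixed Number of Rounds

The *spread* of $a\in\mathbb R^d$ is $\max\{a_{ij}-a_{ij'}:i\in M,\ j,j'\in N_i\}$. Let $\delta$ be the largest spread of a row of $A$. For $\pi\in\mathbb R^m$, define $\hat\pi\in\mathbb R^d$ by $\hat\pi_{ij}=\pi_i$.

### 4.1 The Upper Bound

Here the entries of $A$ may have any sign and size. We first show that a cut, with a slightly larger right-hand side, is implied by its row and the inequalities of $D$.

**Proposition 7** *Suppose that $a$ and $\alpha$ satisfy (2) and that $a$ has spread at most $\Delta$. Then there are $u\in[0,1]$ and $\pi\in\mathbb R^m_+$ with*
$$\alpha\le ua+\hat\pi\qquad\text{and}\qquad u+\sum_i\pi_i\le1+\Delta u(1-u).$$

*Proof* We claim that every $x\in D$ satisfies
$$\alpha x-1\le\max_{u\in[0,1]}\{u(ax-1)+\Delta u(1-u)\}. \tag{14}$$
The right-hand side depends only on $ax$. By Proposition 3, we may therefore assume that $x=(1-t)v+tv'$ as in (3).

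If $x\in X$, or $av\ge1$, or $av'\le1$, then (2) gives $\alpha x\le\max\{1,ax\}$. In this case (14) follows by taking $u=0$ or $u=1$. Otherwise $av<1<av'$, and $v$ and $v'$ select different variables of one SOS1, so that $av'-av\le\Delta$. By (2),
$$\alpha x-1\le t(av'-1)=t(ax-1)+t(1-t)(av'-av),$$
and (14) follows by taking $u=t$.

The function $\alpha x-1-u(ax-1)-\Delta u(1-u)$ is affine in $x$ and convex in $u$. By (14) and the minimax theorem, there is a single $u\in[0,1]$ for which it is nonpositive on all of $D$. Put $\pi_i=\max\{0,\max_j(\alpha_{ij}-ua_{ij})\}$. Then $\alpha\le ua+\hat\pi$, and
$$\sum_i\pi_i=\max_{x\in D}(\alpha-ua)x\le1-u+\Delta u(1-u).\qquad\square$$

The gain $\Delta u(1-u)$ is positive only when $u<1$, and then the dominating vector $ua+\hat\pi$ has spread at most $u\Delta$. So a gain in one round limits the gain in later rounds.

**Theorem 2** *Under Assumption 1, $Q^0\subseteq(1+\delta\gamma_k)Q^k$ for every $k\ge1$, and $Q^0\subseteq(1+\delta/e)Q^\infty$.*

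*Proof* For $\lambda\in[0,1]$, let $G_0(\lambda)=0$ and $G_k(\lambda)=k\lambda(1-\lambda^{1/k})$ for $k\ge1$. These functions are continuous and concave. The substitution $\lambda=t^k$ shows that the maximum of $G_k$ is $\gamma_k$, attained at $t=k/(k+1)$. For $u,\lambda\in[0,1]$,
$$uG_k(\lambda)+\lambda u(1-u)\le G_{k+1}(u\lambda). \tag{15}$$
For $k=0$ this follows from $u\ge u\lambda$. For $k\ge1$ it follows from the arithmetic-geometric mean inequality $k\lambda^{1/k}+u\ge(k+1)(u\lambda)^{1/(k+1)}$.

Let $B_k$ be the set of $a\in\mathbb R^d$ for which there are row multipliers $\mu\ge0$, with sum $\lambda\le1$, and $\pi\in\mathbb R^m_+$ such that
$$a\le\mu A+\hat\pi\qquad\text{and}\qquad\lambda+\sum_i\pi_i\le1+\delta G_k(\lambda). \tag{16}$$
The admissible pairs $(\mu,\pi)$ form a compact convex set, so $B_k$ is closed and convex. We show by induction that $(Q^k)^\circ\subseteq B_k$. For $k=0$ this is LP duality.

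By Proposition 1, it suffices to show that $a\in B_k$ and $\alpha\in P(a)^\circ$ imply $\alpha\in B_{k+1}$. Take $\mu$ and $\pi$ as in (16), and let $\tilde a=\mu A+\hat\pi$. Since $\tilde a\ge a$, (2) holds with $\tilde a$ in place of $a$. The spread of $\tilde a$ is at most $\lambda\delta$. Proposition 7 gives $u$ and $\pi'$ with
$$\alpha\le u\mu A+u\hat\pi+\hat\pi'\qquad\text{and}\qquad\sum_i\pi'_i\le1-u+\lambda\delta u(1-u).$$
By (16) and (15),
$$u\lambda+\sum_i(u\pi_i+\pi_i')\le1+\delta\big(uG_k(\lambda)+\lambda u(1-u)\big)\le1+\delta G_{k+1}(u\lambda).$$
So $\alpha\in B_{k+1}$, which completes the induction.

If $x\in Q^0$ and $a\in(Q^k)^\circ$, then (16) gives $ax\le\lambda+\sum_i\pi_i\le1+\delta\gamma_k$. Hence $x/(1+\delta\gamma_k)\in Q^k$. Since $\gamma_k<1/e$ and $0\in Q^k$, also $x/(1+\delta/e)\in Q^k$ for every $k$. □

### 4.2 Tightness

We now show that cuts (4), alternated with aggregation, attain the bound for each $k$.

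**Theorem 3** *Let $k\ge1$ and $0<\delta\le\min\{1,(k+1)/k^2\}$. There is an instance satisfying Assumptions 1 and 2, all of whose rows have spread $\delta$, with $z^k=1$ and $z^0=1+\delta\gamma_k$. The bound 1 is obtained in $k$ rounds using only cuts (4) and aggregation.*

*Proof* Take $k$ SOS1s, each indexed by $N=\{1,\dots,k+1\}$, and one more consisting of a single variable $x_0$. Let $q=k/(k+1)$ and $c_0=1-k\delta q$. The condition on $\delta$ gives $c_0\in[0,1]$. The rows are
$$c_0x_0+\delta\sum_{i=1}^k\sum_{j\ne j_i}x_{ij}\le1,\qquad(j_1,\dots,j_k)\in N^k.$$

Put $E_t=\delta q^{t+1}$ for $0\le t\le k$, and $c_i=\delta-(1-q)E_{i-1}$ for $1\le i\le k$. We claim that, for $0\le t\le k$ and all $j_{t+1},\dots,j_k\in N$, the inequality
$$c_0x_0+\sum_{i=1}^tc_i\sum_{j\in N}x_{ij}+\delta\sum_{i=t+1}^k\sum_{j\ne j_i}x_{ij}\le1 \tag{17}$$
is valid for $Q^t$ and has excess $E_t$. For $t=0$ it is a row, and its excess is $k\delta(1-q)=\delta q$.

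Suppose that the claim holds for some $t<k$, and apply (4) to (17). This raises the coefficient of each $x_{ij_i}$, $i>t$, from $0$ to $\delta-E_t>0$. Since $x\ge0$, we may discard these increases except for $i=t+1$. Now average the resulting inequalities over $j_{t+1}\in N$. Every variable of SOS1 $t+1$ receives the coefficient
$$q\delta+(1-q)(\delta-E_t)=c_{t+1}.$$
This gives (17) for $t+1$, with excess $E_t-(1-q)E_t=E_{t+1}$, and proves the claim.

Take the left-hand side of (17) for $t=k$ as the objective. Then $z^k\le1$. The point given by $x_0=1$ and $x_{ij}=1/(k+1)$ lies in $D$ and satisfies every row at equality. Its value is $\sum_{i=0}^kc_i=1+E_k=1+\delta\gamma_k$. Theorem 2 now forces $z^k=1$ and $z^0=1+\delta\gamma_k$. □

Since $\gamma_k\to1/e$, the constant $1/e$ in Theorem 2 cannot be lowered, even under Assumption 2.

**Example 3** For $k=2$ and $\delta=3/4$ we have $c_0=0$, and two rounds give
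$$\tfrac7{12}(x_{11}+x_{12}+x_{13})+\tfrac{23}{36}(x_{21}+x_{22}+x_{23})\le1.$$
The maximum of the left-hand side over $Q^0$ is $11/9$. By Theorem 2, one round gains a factor of at most $19/16<11/9$, so the second round is necessary. □

## 5 Consequences for Branch-and-Cut

The gap left by unlimited rounds can be arbitrarily large.

**Corollary 1** *For every $n\ge2$ there is an instance with $n^2$ variables, satisfying Assumptions 1 and 2, with $z^*=1$, $z^0=n$, and $z^\infty\ge4n/5$.*

*Proof* Take $n$ SOS1s of size $n$, the objective $\sum_{i,j}x_{ij}$, and the rows
$$\sum_{i=1}^nx_{ij_i}\le1,\qquad(j_1,\dots,j_n)\in\{1,\dots,n\}^n.$$
The support of any point of $X$ is contained in the support of a row, so $z^*=1$. The point $x_{ij}=1/n$ lies in $Q^0$ and has value $n$, which is the maximum over $D$. Now apply Theorem 1. □

For $n=2$, this shows that (1) fails to converge on an instance with four variables and four rows.

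The restriction to one row at a time is essential here. Consider inequalities of the form $\sum_i\sum_{j\in H_i}x_{ij}\le1$. Suppose that two of them differ only in the set used for one index $i$. On $X$, they imply the inequality that uses the union of these two sets. So cuts derived from two rows at a time prove $\sum_{i,j}x_{ij}\le1$ for the instance of Corollary 1 in $n\lceil\log_2n\rceil$ rounds.

Theorem 1 also applies throughout an enumeration tree.

**Corollary 2** *Under Assumptions 1 and 2, consider a finite B&C tree that branches by fixing sets of variables to 0. Each node inherits the cuts of its ancestors and adds finitely many SOS1 cuts, each derived from one inequality valid for its current relaxation. If every leaf has bound at most $U$, then every leaf of the same tree without cuts has bound at most $5U/4$.*

*Proof* Fix a leaf and delete the variables fixed to 0 there. The resulting instance satisfies Assumptions 1 and 2. Let $\tilde Q^k$ be its sets (1). By induction along the path from the root, the $k$-th cut on the path, restricted to the remaining variables, is valid for $\tilde Q^k$. So the relaxation at the leaf contains $\tilde Q^\infty\supseteq\frac45\tilde Q^0$. □

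## 6 Summary of Conclusions and Further Research

For packing problems with tightened bounds:

- the largest factor that single-row SOS1 cuts can gain is exactly $5/4$, whether one uses one lifted cover inequality or all cuts, all aggregations, and unlimited rounds
- for spread $\delta\le\min\{1,(k+1)/k^2\}$, the largest factor after $k$ rounds is exactly $1+\delta\gamma_k$
- an LP bound above $5z^*/4$ cannot be brought down to $z^*$ by such cuts alone.

These limits are consistent with the computational success reported in [5], where most gaps were of the order of 0.1%. Better lifting and separation may still help considerably on a given instance.

Two questions remain open. The first is the exact factor for unlimited rounds at a fixed spread $\delta<1$. Under Assumption 2, Theorems 1 and 2 bound it by $1+\min\{1/4,\delta/e\}$, and Theorem 3 gives lower bounds. The second is whether the two-row cuts of Section 5 extend to a family that can be separated quickly enough to be useful in B&C.
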